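\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\osc}{\mathrm{osc}}
\begin{document}

\title{Constant Order Bounds for Nonstationary Data Storage and a Strict Slepian--Wolf Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant Order Data Storage Bounds}
\institute{}
\maketitle

\begin{abstract}
We study the storage of data~$X_1,\ldots,X_n$ with side information~$Y_1,\ldots,Y_n$ at a fixed error probability. The pairs~$(X_i,Y_i)$ form a finite Markov chain whose transition probabilities are bounded away from zero but may vary arbitrarily with time. The side information need not be Markov. First, when the conditional entropy per point is bounded away from its maximum, we find the logarithm of the optimal code size up to~$O(1)$, and up to~$o(1)$ under a nonarithmetic condition. Next, when the mutual information grows linearly, we show that hiding the side information from the encoder multiplies the optimal size by a bounded factor that stays strictly above one. This second result needs no arithmetic condition and covers every dependent i.i.d.\ finite source with positive probabilities.

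\vspace{0.1in}\noindent\textbf{Key words:} Data Storage, Side Information, Nonstationary Markov Data, Constant Order Asymptotics, Slepian--Wolf Coding.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 94A15, 94A24.
\end{abstract}

\section{Introduction}\label{intro}
Features that are correlated with a data set can be used to reduce the cost of storing it. Ganesan~\cite{ganesan} studied this for independent, nonidentically distributed pairs~$(X_i,Y_i)$, with the features~$Y_i$ known to both encoder and decoder. Assuming that the probabilities are bounded below and that the average entropies converge, he proved a sharp threshold at the conditional entropy rate. This locates the logarithm of the optimal code size up to~$o(n)$.

More is known under stationarity. For i.i.d.\ nonlattice data without side information, Strassen~\cite{strassen} found the expansion down to the constant term (see also~\cite{kv}). With side information, Gavalakis and Kontoyiannis~\cite{gk} reached accuracy~$O(1)$ for i.i.d.\ pairs and for conditionally i.i.d.\ data given a fixed reference string. They also gave a weaker expansion for homogeneous Markov pairs whose side information is itself Markov. The second order results of Hayashi and Watanabe~\cite{hw} likewise exclude hidden Markov side information.

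Our first result keeps the positivity assumption of~\cite{ganesan} and drops independence and the convergence of entropies. For compressible, nonarithmetic, time inhomogeneous Markov pairs, we determine the logarithm of the optimal size up to~$o(1)$. The side information may be hidden Markov. Without the nonarithmetic condition the accuracy is~$O(1)$.

We then turn to the problem of Slepian and Wolf~\cite{sw}, where only the decoder sees the features. For nondegenerate i.i.d.\ sources, this restriction costs nothing in the terms of order~$n$, $\sqrt n$ and~$\ln n$~\cite{tk,cek,gk}. Hayashi~\cite{hayashi} expanded upper and lower bounds to constant order, but they do not match. His hypothesis testing converse remains valid when the encoder sees the features, so it cannot detect a loss.

Our second result is that there is a loss at constant order, whenever the mutual information grows linearly and the positivity assumption holds. To our knowledge this is new even for the doubly symmetric binary source. The closest work we know of concerns the Gaussian channel. There, Taricco~\cite{taricco} shows that random codes come within Euler's constant of the cone packing bound, and he reports a draft that lowers this bound by a constant for equal energy codes. We bound the loss from both sides but do not find its exact value.

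Section~\ref{sec_dep} contains the expansion of the optimal size, Section~\ref{sec_sw} contains the bounds on the loss, and Section~\ref{sec_conc} lists what remains open.

\section{Dependent Encoding of Nonstationary Markov Data}\label{sec_dep}
Let~$\cX$ and~$\cY$ be finite sets with~$\#\cX\ge2$. Let~$Z_i=(X_i,Y_i)$, $i\ge1$, be a Markov chain with initial law~$p_1(\cdot)$ and transition probabilities~$p_i(\cdot\mid\cdot)$, $i\ge2$. We assume throughout that for some~$\epsilon_1>0$,
\begin{equation}\label{pos}
p_1(v')\ge\epsilon_1\quad\text{and}\quad p_i(v'\mid v)\ge\epsilon_1\qquad\text{for all }i\ge2\text{ and }v,v'\in\cX\times\cY.
\end{equation}
Independent data is the case where~$p_i(v'\mid v)$ does not depend on~$v$. Put~$U=(X_1,\ldots,X_n)$ and~$V=(Y_1,\ldots,Y_n)$, and write~$p(x,y)$, $p(y)$ and~$p(x\mid y)$ for their joint, marginal and conditional laws.

\begin{definition}\label{def_one}
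A $Y$-dependent scheme of size~$M$ is a family of sets~$A_y\subset\cX^n$, $y\in\cY^n$, with~$\#A_y\le M$. Its error probability is~$\PP(U\notin A_V)$. We let~$q_n(M)$ be the least such probability and, for~$0<\epsilon<1$, we set~$M_n(\epsilon):=\min\{M:q_n(M)\le\epsilon\}$.
\end{definition}
This is the model of~\cite{ganesan}, with~$A_y=f_y(\mathcal C)$ and~$M=2^{nR}$.

We use natural logarithms. Let~$S:=-\ln p(U\mid V)$ and
\[
H_n:=\EE S,\quad \sigma_n^2:=\mathrm{Var}\,S,\quad \kappa_n:=\EE(S-H_n)^3,\quad W_n:=\EE\,\mathrm{Var}(S\mid V).
\]
We call the data \emph{compressible} if for some~$\delta>0$ and all large~$n$,
\begin{equation}\label{comp}
H_n\le(\ln\#\cX-\delta)n.
\end{equation}
For~$i\ge2$, let~$\mathcal D_i$ be the set of values of
\[
\ln\frac{p_i(a,b\mid v)\,p_{i+1}(v'\mid a,b)}{p_i(a',b\mid v)\,p_{i+1}(v'\mid a',b)},\qquad a,a'\in\cX,\ b\in\cY,\ v,v'\in\cX\times\cY.
\]
These are the possible changes in~$S$ when~$X_i$ alone is altered. We call the data \emph{nonarithmetic} if, as~$n\to\infty$,
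\begin{equation}\label{nonar}
\Psi_n(t):=\sum_{i=2}^{n-1}\max_{d\in\mathcal D_i}\sin^2\frac{td}{2}\longrightarrow\infty\quad\text{for every }t\ne0.
\end{equation}

Let~$\phi$ and~$\Phi$ be the standard normal density and distribution function, and put~$z:=\Phi^{-1}(1-\epsilon)$. Constants~$c,C,c_1,C_1,\ldots$ are positive and depend only on~$\epsilon_1$ and~$\delta$. The~$O(\cdot)$ and~$o(\cdot)$ terms, and the meaning of ``$n$ large'', may also depend on~$\epsilon$ and on the chain.

\begin{theorem}\label{main_thm}
Suppose~\eqref{pos} holds and fix~$0<\epsilon<1$.\\
$(a)$ Let~$0\le u\le n$. If~$\ln M\ge H_n+u$, then~$q_n(M)\le e^{-cu^2/n}$. If~$\ln M\le H_n-u$, then~$q_n(M)\ge1-2e^{-cu^2/n}$.\\
$(b)$ If~\eqref{comp} holds, then~$cn\le W_n\le\sigma_n^2\le Cn$ for~$n$ large and
\[
\ln M_n(\epsilon)=H_n+z\sigma_n-\tfrac12\ln n+O(1).
\]
$(c)$ If~\eqref{comp} and~\eqref{nonar} hold, then~$\ln M_n(\epsilon)=m_n+o(1)$, where
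\begin{equation}\label{mn}
m_n:=H_n+z\sigma_n-\frac12\ln(2\pi eW_n)+\frac{\kappa_n-3W_n}{6\sigma_n^2}\,(z^2-1).
\end{equation}
\end{theorem}
Part~$(a)$ is a routine consequence of concentration. With~$u$ proportional to~$n$, it already contains Theorem~1 of~\cite{ganesan}. Without side information we have~$W_n=\sigma_n^2$, and~\eqref{mn} becomes Strassen's formula. In general the two variances differ, and the logarithmic term involves the smaller one.

We use two classical facts. See~\cite{vaaler} for the first and Section~XVI.3 of~\cite{feller} for the second.
\begin{lemma}\label{tools}
$(a)$ (Selberg) For every bounded interval~$I$ and~$T>0$, there are continuous integrable functions~$g_-\le\mathbf 1_I\le g_+$ with~$\int g_\pm=|I|\pm2\pi/T$, whose Fourier transforms~$\hat g_\pm(t)=\int g_\pm(v)e^{-itv}dv$ vanish outside~$[-T,T]$.\\
$(b)$ (Esseen) Let~$F$ be a distribution function with characteristic function~$\hat F$. Let~$G$ have bounded variation, limits~$0$ and~$1$ at~$-\infty$ and~$\infty$, a bounded derivative, and Fourier--Stieltjes transform~$\hat G$. Then for~$T>0$,
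\[
\sup|F-G|\le\frac1\pi\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi T}.
\]
\end{lemma}

The next lemma is a form of the transfer operator method (compare~\cite{dh}). We include a proof because our summands depend on the entire past. For a function~$g$ of a string, let~$\osc_k\,g$ be the largest value of~$|g(\omega)-g(\omega')|$ over strings that agree in their last~$k$ coordinates. It is zero when~$k$ is at least the length of the string.
\begin{lemma}\label{zero}
Let~$\omega_1,\ldots,\omega_n$ be a finite Markov chain with all transition probabilities at least~$\alpha>0$. Let~$F=\sum_iF_i(\omega_1,\ldots,\omega_i)$, where~$|F_i|\le B$ and~$\osc_kF_i\le B\theta^k$ for all~$k\ge1$ and some~$0<\theta<1$. There is~$r=r(\alpha,B,\theta)>0$ such that~$\EE e^{\zeta F}=e^{\Lambda(\zeta)}$ for complex~$|\zeta|<r$, with~$\Lambda$ analytic, $\Lambda(0)=0$ and~$|\Lambda|\le n$.
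\end{lemma}

\emph{Proof of Lemma~\ref{zero}}: Define
\[
[g]:=\max\Big(\frac\alpha2\,\osc_0\,g,\ \max_{k\ge1}\theta^{-k}\osc_k\,g\Big),\qquad \|g\|:=\max|g|+[g].
\]
The norm~$\|\cdot\|$ is submultiplicative, so~$\|e^{\zeta F_i}-1\|=O(|\zeta|)$ for~$|\zeta|\le1$. Implied constants in this proof depend only on~$\alpha,B,\theta$.

Let~$Pg$ be the conditional expectation of~$g(\omega_1,\ldots,\omega_i)$ given~$\omega_1,\ldots,\omega_{i-1}$. For~$k\ge1$ we have~$\osc_kPg\le\osc_{k+1}g$. Two transitions can be coupled to agree with probability at least~$\alpha$, so~$\osc_0Pg\le(1-\alpha)\osc_0\,g+\osc_1g$. Hence~$[Pg]\le\varrho[g]$, where~$\varrho:=\max(\theta,1-\alpha/2)<1$.

Fix~$0<\eta<\alpha/8$ with~$\varrho<1-2\eta/\alpha$, and a reference string of each length. Let~$g_i:=\EE(\exp(\zeta\sum_{j>i}F_j)\mid\omega_1,\ldots,\omega_i)$. We show by backward induction that~$g_i=a_i(1+h_i)$, where~$a_i\ne0$ is a scalar, $h_i$ vanishes at the reference string and~$[h_i]\le\eta$. This is clear for~$i=n$.

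If it holds for~$i$, then~$|h_i|\le2\eta/\alpha$ and
\[
g_{i-1}=P(e^{\zeta F_i}g_i)=a_i(1+Ph_i+e_i),\qquad \|e_i\|=O(|\zeta|).
\]
Let~$b_i$ be the value of the last bracket at the reference string, and put~$a_{i-1}=a_ib_i$. Then
\[
|b_i-1|\le\frac{2\eta}{\alpha}+O(|\zeta|),\qquad [h_{i-1}]\le\frac{\varrho\eta+O(|\zeta|)}{|b_i|}.
\]
For small~$r$ these give~$|b_i-1|\le1/2$ and~$[h_{i-1}]\le\eta$, which closes the induction. Each~$b_i$ is analytic in~$\zeta$ and~$\EE e^{\zeta F}=\prod_ib_i$, so we take~$\Lambda=\sum_i\ln b_i$.~$\qed$

\medskip
\emph{Proof of Theorem~\ref{main_thm}}: We first establish four preliminary estimates. Write~$\PP_y$ and~$\EE_y$ for conditioning on~$V=y$, and put
\begin{gather*}
\mu(y):=\EE_yS,\qquad w(y):=\mathrm{Var}(S\mid V=y),\qquad \varphi_y(t):=\EE_ye^{itS},\\
N_y(s):=\#\{x:p(x\mid y)\ge e^{-s}\}.
\end{gather*}

\emph{Step 1 (Consequences of positivity).} Altering one coordinate changes~$p(x,y)$, and hence~$p(y)$, by a factor of at most~$\epsilon_1^{-2}$. Given everything outside a block of~$\ell$ consecutive indices, each pattern on the block has probability at least~$\epsilon_1^{\ell+1}$. The same bound holds for patterns of the~$X_i$ if we also condition on~$V$.

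Suppose~$F(Z_1,\ldots,Z_n)$ changes by at most~$b$ when one coordinate is altered. Then
\begin{equation}\label{conc}
\PP(F-\EE F\ge u)\le\exp\left(-cu^2/(b^2n)\right)\qquad(u\ge0).
\end{equation}
Indeed, two copies of the chain can be coupled to differ after~$j$ steps with probability at most~$(1-\epsilon_1)^j$. The Doob martingale of~$F$ therefore has increments at most~$b/\epsilon_1$, and Azuma's inequality applies.

\emph{Step 2 (Cumulants).} Under~$\PP_y$, the~$X_i$ form a Markov chain with transition probabilities at least~$\epsilon_1^2$, and its transition from time~$j-1$ to~$j$ depends only on~$y_{j-1},\ldots,y_n$. Since~$S=-\sum_i\ln\PP_y(X_i\mid X_{i-1})$, Lemma~\ref{zero} applies to~$S$ under~$\PP_y$, uniformly in~$y$.

It also applies under~$\PP$, with
\[
F_i=-\ln p_i(Z_i\mid Z_{i-1})+\ln\PP(Y_i\mid Y_1,\ldots,Y_{i-1}).
\]
To see this, take two strings of length~$i$ that agree in their last~$k\ge2$ coordinates, and condition on their respective values of~$Y_1,\ldots,Y_{i-1}$. The two conditional chains~$X_1,\ldots,X_{i-1}$ share their last~$k-2$ transition matrices. So the two laws of~$X_{i-1}$ are within~$(1-\epsilon_1^2)^{k-2}$ in total variation, and~$\osc_kF_i\le\epsilon_1^{-1}(1-\epsilon_1^2)^{k-2}$.

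Denote the resulting functions by~$\Lambda_y$ and~$\Lambda$. By Cauchy's estimates, their first four derivatives are at most~$Cn$ in modulus for~$|\zeta|\le r/2$. In particular~$w(y)$, $\sigma_n^2$ and~$|\kappa_n|$ are at most~$Cn$. For small real~$h$, Taylor's theorem gives
\[
\mu(y)=\frac{\Lambda_y(h)-\Lambda_y(-h)}{2h}+O(nh^2),\qquad w(y)=\frac{\Lambda_y(h)+\Lambda_y(-h)}{h^2}+O(nh^2).
\]
By Step~1, $\Lambda_y(h)=\ln\sum_xp(x\mid y)^{1-h}$ changes by at most~$C$ when one coordinate of~$y$ is altered. Take~$h=n^{-1/3}$ in the first formula and~$h=n^{-1/8}$ in the second. If~$y$ and~$y'$ differ in a bounded number of places, we get
\begin{equation}\label{lip}
\mu(y')-\mu(y)=O(n^{1/3}),\qquad w(y')-w(y)=O(n^{3/4}).
\end{equation}
The second formula and~\eqref{conc} also give, for~$n$ large,
\begin{equation}\label{typ}
\PP\left(|w(V)-W_n|>n^{0.9}\right)\le2e^{-cn^{0.3}}.
\end{equation}
We call~$y$ \emph{typical} if~$|w(y)-W_n|\le2n^{0.9}$.

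\emph{Step 3 (Characteristic functions).} We claim that
\begin{equation}\label{decay}
\EE|\varphi_V(t)|\le e^{-c\Psi_n(t)}\qquad\text{for all }t.
\end{equation}
Let~$\psi_i$ be the~$i$th term of~$\Psi_n(t)$. Choose a residue class~$J$ modulo~$3$ in~$\{2,\ldots,n-1\}$ with~$\sum_{i\in J}\psi_i\ge\Psi_n(t)/3$. Given~$V$ and~$(X_j)_{j\notin J}$, the variables~$X_i$, $i\in J$, are independent, and~$S$ is a constant plus a sum of functions of the individual~$X_i$.

Let~$E_i$ be the event that~$(Z_{i-1},Y_i,Z_{i+1})$ equals a fixed pattern attaining the maximum in~$\psi_i$. Every value of~$X_i$ has conditional probability at least~$\epsilon_1^2$. Hence the~$i$th factor of the conditional characteristic function has modulus at most~$1-\epsilon_1^4\psi_i\mathbf 1_{E_i}$. Also~$\PP(E_i\mid Z_1,\ldots,Z_{i-2})\ge\epsilon_1^3$. Taking expectations successively gives~$\EE|\varphi_V(t)|\le\prod_{i\in J}(1-\epsilon_1^7\psi_i)$, which proves~\eqref{decay}.

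For the rest of Steps~3 and~4, assume~\eqref{comp}. Compare~$x$ with a least likely string, one coordinate at a time. This gives
\[
\ln\left((\#\cX)^np(x\mid y)\right)\le C+\sum_{i=2}^{n-1}\max\mathcal D_i.
\]
The left side has mean at least~$\delta n$, so~$\sum_i(\max\mathcal D_i)^2\ge cn$. The sets~$\mathcal D_i$ are uniformly bounded, so there is a constant~$t_0>0$ with
\begin{equation}\label{psi_low}
\Psi_n(t)\ge cnt^2\qquad(|t|\le t_0).
\end{equation}
Since~$|\varphi_y(t)|^2\ge1-w(y)t^2$, we get~$1-W_nt^2\le e^{-cnt^2}$ for~$|t|\le t_0$. Letting~$t\to0$ yields~$cn\le W_n\le\sigma_n^2\le Cn$.

By Step~2, $\varphi_y(t)=\exp(it\mu(y)-w(y)t^2/2+O(n|t|^3))$ near~$0$. After decreasing~$t_0$, we therefore have~$|\varphi_y(t)|\le e^{-cnt^2}$ for typical~$y$ and~$|t|\le t_0$. Dominated convergence then gives, uniformly in typical~$y$,
\begin{equation}\label{low_freq}
\int_{-t_0}^{t_0}\left|\varphi_y(t)-e^{it\mu(y)-W_nt^2/2}\right|dt=o(n^{-1/2}).
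\end{equation}

If~\eqref{nonar} also holds, then for every fixed~$T$,
\begin{equation}\label{high_freq}
\int_{t_0\le|t|\le T}\EE|\varphi_V(t)|\,dt=o(n^{-1/2}).
\end{equation}
To prove this we localize around a minimizer, as in local limit theory for inhomogeneous chains~\cite{ds}. Consider a closed interval of length at most~$t_0$ that avoids~$0$, and let~$t_n^*$ minimize~$\Psi_n$ on it. The continuous functions~$\Psi_n$ increase to infinity, so~$\Psi_n(t_n^*)\to\infty$ by compactness. The function~$\sqrt{\Psi_n}$ is even and subadditive, so~$\Psi_n(t-t_n^*)\le4\Psi_n(t)$ on the interval. By~\eqref{psi_low},
\[
\Psi_n(t)\ge\tfrac12\Psi_n(t_n^*)+cn(t-t_n^*)^2
\]
there. Integrating~\eqref{decay} over finitely many such intervals proves~\eqref{high_freq}.

\emph{Step 4 (Local estimates).} Put
\[
f_y(s):=\frac1{\sqrt{W_n}}\,\phi\left(\frac{s-\mu(y)}{\sqrt{W_n}}\right),
\]
so that~$f_y\le C/\sqrt n$ and~$|f_y'|\le C/n$. Fix a bounded interval~$I$ and~$T\ge t_0$. For the functions in Lemma~\ref{tools}$(a)$ we have
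\[
\EE_yg_\pm(S-s)=\frac1{2\pi}\int\hat g_\pm(t)e^{-its}\varphi_y(t)\,dt.
\]
Using~\eqref{low_freq} and the continuity of~$\hat g_\pm$ at~$0$, we get, uniformly in~$s$ and typical~$y$,
\begin{equation}\label{local}
\begin{split}
\big|\PP_y(S-s\in I)-|I|f_y(s)\big|\le{}&\frac{2\pi}{T}f_y(s)+o(n^{-1/2})\\
&+O\Big(\int_{t_0\le|t|\le T}|\varphi_y(t)|\,dt\Big).
\end{split}
\end{equation}

Take~$T=t_0$, so that the integral vanishes. Covering by unit intervals shows that, for typical~$y$ and every interval~$I$,
\begin{equation}\label{anti}
\PP_y(S\in I)\le C(1+|I|)/\sqrt n.
\end{equation}
Next, note that
\begin{equation}\label{ident}
e^{-s}N_y(s)=\EE_y\left(e^{S-s};\,S\le s\right)=\int_0^\infty e^{-v}\,\PP_y(s-v<S\le s)\,dv.
\end{equation}
We bound the middle expression above by applying~\eqref{local} to each interval~$(s-j-1,s-j]$, $j\ge0$. We bound it below by using the single interval~$[s-1-2\pi/t_0,s]$. The result is that, uniformly in~$s$ and typical~$y$,
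\begin{equation}\label{count}
c_1f_y(s)-o(n^{-1/2})\le e^{-s}N_y(s)\le C_1f_y(s)+o(n^{-1/2}).
\end{equation}

We now prove the three parts. An optimal scheme takes~$A_y$ to consist of~$M$ most likely strings given~$y$. Its conditional error probability~$q_y(M)$ satisfies
\begin{equation}\label{one_shot}
q_y(M)\ge\PP_y(S>s)-Me^{-s},\qquad q_y(M)\le\PP_y(S>s)\ \text{ if }N_y(s)\le M.
\end{equation}

For part~$(a)$, use~$N_y(s)\le e^s$ and take~$s=\ln M$ in the upper bound. Take~$s=H_n-u/2$ in the lower bound. Both claims follow from~\eqref{conc} applied to~$\pm S$, since~$u/2\ge u^2/(2n)$.

For part~$(b)$, define
\begin{equation}\label{s0}
s_0:=\ln M+\tfrac12\ln W_n,\qquad \xi(y):=\frac{s_0-\mu(y)}{\sqrt{W_n}}.
\end{equation}
For typical~$y$, \eqref{count} gives~$N_y(s_0-C)\le M$ for a suitable~$C$. So~\eqref{one_shot} and~\eqref{anti} give
\begin{equation}\label{dom}
|q_y(M)-\PP_y(S>s_0)|\le C/\sqrt n.
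\end{equation}
Let~$\hat F$ be the characteristic function of~$(S-H_n)/\sigma_n$. If~$t_0$ is small enough, Step~2 gives~$|\hat F(v)-e^{-v^2/2}|\le Cn^{-1/2}|v|^3e^{-v^2/4}$ for~$|v|\le t_0\sigma_n$. Lemma~\ref{tools}$(b)$, together with~\eqref{typ} and~\eqref{dom}, yields
\begin{equation}\label{be}
q_n(M)=1-\Phi\left(\frac{s_0-H_n}{\sigma_n}\right)+O(n^{-1/2})\qquad\text{uniformly in }M\ge1.
\end{equation}
Inverting~\eqref{be} proves~$(b)$. Rounding~$M$ to an integer is harmless because~$H_n\ge cn$ by Step~1.

For part~$(c)$, let~$M$ be any sequence with~$s_0=H_n+z\sigma_n+a$, where~$a=a_n$ is bounded. Expanding~$\Lambda$ one order further gives, for~$|v|\le t_0\sigma_n$,
\[
\left|\hat F(v)-e^{-v^2/2}\Big(1+\frac{\kappa_n(iv)^3}{6\sigma_n^3}\Big)\right|\le\frac Cn(v^4+v^6)e^{-v^2/4}.
\]
Apply Lemma~\ref{tools}$(b)$ with~$G(x)=\Phi(x)-\kappa_n(x^2-1)\phi(x)/(6\sigma_n^3)$ and cutoff~$T\sigma_n$. By~\eqref{high_freq}, the error is at most~$o(n^{-1/2})+C/(T\sqrt n)$. Since~$T$ is arbitrary,
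\begin{equation}\label{edge}
\PP(S>s_0)=\epsilon-\frac{\phi(z)}{\sigma_n}\left(a-\frac{\kappa_n}{6\sigma_n^2}(z^2-1)+o(1)\right).
\end{equation}

It remains to evaluate the difference in~\eqref{dom}. Write~$o_P(1)$ for a quantity that tends to zero in probability. By~\eqref{local} with large~$T$, \eqref{high_freq} and~\eqref{typ},
\begin{equation}\label{llt}
\sqrt n\,\sup_s\big|\PP_V(S-s\in I)-|I|f_V(s)\big|=o_P(1)
\end{equation}
for each fixed~$I$. By comparison with intervals whose endpoints lie on a fine finite grid, this is uniform over~$I\subset[-K,K]$ for fixed~$K$. Then~\eqref{ident} and~\eqref{anti} give~$\sqrt n\sup_s|e^{-s}N_V(s)-f_V(s)|=o_P(1)$. Writing~$\xi=\xi(V)$, we obtain
\[
N_V(s_0+u)/M=e^u\left(\phi(\xi)+o_P(1)\right)\qquad\text{uniformly for bounded }u.
\]

Let~$e^{-s_y}$ be the~$M$th largest value of~$p(\cdot\mid y)$, so that~$N_y(s)\ge M$ exactly when~$s\ge s_y$. Since~$\EE\xi^2=O(1)$, the last display gives~$s_V=s_0-\ln\phi(\xi)+o_P(1)$. Moreover~$\PP_y(S>s_y)\le q_y(M)\le\PP_y(S\ge s_y)$. So~\eqref{llt} gives
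\[
\sqrt{W_n}\,\big(q_V(M)-\PP_V(S>s_0)\big)=\phi(\xi)\ln\phi(\xi)+o_P(1).
\]
By~\eqref{dom} and~\eqref{typ} we may take expectations, and we get
\begin{equation}\label{corr}
q_n(M)=\PP(S>s_0)+W_n^{-1/2}\,\EE\big(\phi(\xi)\ln\phi(\xi)\big)+o(n^{-1/2}).
\end{equation}

Put~$\lambda:=W_n/\sigma_n^2\in[c,1]$. For fixed~$v$ and~$t=v/\sqrt{W_n}$, Step~2 evaluates~$\EE e^{it(S-H_n)}$ both directly and by conditioning on~$V$:
\[
e^{-v^2/(2\lambda)}+o(1)=e^{-v^2/2}\,\EE e^{it(\mu(V)-H_n)}+o(1).
\]
So along any subsequence on which~$\lambda$ converges, $\xi$ is asymptotically normal with mean~$z/\sqrt\lambda$ and variance~$1/\lambda-1$, possibly zero. Weighting this normal law by~$\phi$ gives~$\sqrt\lambda\,\phi(z)$ times the normal law with mean~$z\sqrt\lambda$ and variance~$1-\lambda$. Therefore
\[
\EE\big(\phi(\xi)\ln\phi(\xi)\big)=-\tfrac12\sqrt\lambda\,\phi(z)\left(\ln(2\pi)+\lambda z^2+1-\lambda\right)+o(1).
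\]
Substituting this and~\eqref{edge} into~\eqref{corr}, we obtain
\begin{equation}\label{linear}
q_n(M)=\epsilon-\frac{\phi(z)}{\sigma_n}\big(\ln M-m_n+o(1)\big).
\end{equation}
The sequence~$M$ was arbitrary, so this is uniform for bounded~$\ln M-m_n$. Part~$(c)$ follows.~$\qed$

\subsection*{Storage of Independent Data With Drifting Distributions}
For independent data, $H_n$, $\sigma_n^2$, $\kappa_n$ and~$W_n$ are sums of~$n$ terms, each computed from one distribution~$p_i$. The set~$\mathcal D_i$ consists of the numbers~$\ln(p_i(a,b)/p_i(a',b))$.

For an i.i.d.\ source, \eqref{nonar} says that these numbers are not all integer multiples of a single number. For drifting data, suppose instead that the~$p_i$ are themselves drawn independently from a fixed density on the distributions satisfying~\eqref{pos}. By the law of large numbers, \eqref{comp} holds almost surely. The empirical law of~$\ln(p_i(a,b)/p_i(a',b))$, for fixed~$b$ and~$a\ne a'$, converges to a law with a density, so~\eqref{nonar} also holds almost surely. Thus~\eqref{mn} gives the storage cost up to~$o(1)$ for almost every such sequence.

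\section{Encoding Without Access to the Features}\label{sec_sw}
We now require the encoder to work from~$U$ alone, while the decoder still knows~$V$.
\begin{definition}
A Slepian--Wolf scheme of size~$M$ is a partition of~$\cX^n$ into at most~$M$ bins, together with sets~$D_y\subset\cX^n$, $y\in\cY^n$, each containing at most one string from every bin. Its error probability is~$\PP(U\notin D_V)$. We let~$\tilde q_n(M)$ be the least such probability and set~$\tilde M_n(\epsilon):=\min\{M:\tilde q_n(M)\le\epsilon\}$.
\end{definition}
The encoder stores the bin of~$U$, and the decoder returns the member of~$D_V$ in that bin. Since~$\#D_y\le M$, we have~$\tilde M_n(\epsilon)\ge M_n(\epsilon)$. Below, $\gamma=0.5772\ldots$ is Euler's constant and~$I(U;V)$ is the mutual information.

\begin{theorem}\label{res_two}
Suppose~\eqref{pos} holds and fix~$0<\epsilon<1$.\\
$(a)$ If~\eqref{comp} holds, then~$\tilde M_n(\epsilon)/M_n(\epsilon)$ is bounded. If~\eqref{nonar} also holds, its upper limit is at most~$e^\gamma$.\\
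$(b)$ Suppose~$I(U;V)\ge\delta n$ for some~$\delta>0$ and all large~$n$. There is a constant~$c_0>0$, depending only on~$\epsilon_1$ and~$\delta$, such that
\[
\liminf_{n\to\infty}\frac{\tilde M_n(\epsilon)}{M_n(\epsilon)}\ge1+c_0.
\]
\end{theorem}
The hypothesis of~$(b)$ implies~\eqref{comp}, because~$H_n=H(U)-I(U;V)$. Part~$(a)$ comes from the usual random binning, and Euler's constant enters as it does in~\cite{taricco}. Part~$(b)$ is the main point, and its constant does not depend on~$\epsilon$.

The idea for~$(b)$ is that a bin holding several moderately likely strings must hold two that are helped by many of the same changes in~$y$. A few such changes make both strings so likely that an optimal $Y$-dependent scheme keeps both, whereas a Slepian--Wolf scheme must lose one. Counting overlaps in this way goes back to Johnson~\cite{johnson}.

\medskip
\emph{Proof of Theorem~\ref{res_two}$(a)$}: For each~$y$, rank the strings by decreasing~$p(\cdot\mid y)$, breaking ties arbitrarily. Let~$G$ be the rank of~$U$ given~$V$, so that~$q_n(M)=\PP(G>M)$. Assign the strings to~$M$ bins independently and uniformly, and let~$D_y$ contain the first ranked string of each bin. The mean error probability is~$1-\EE(1-1/M)^{G-1}$. Hence
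\begin{equation}\label{geo}
\tilde q_n(M)\le\EE\,q_n(\Gamma),
\end{equation}
where~$\Gamma$ is geometric on~$\{1,2,\ldots\}$ with mean~$M$.

We have~$\PP(\Gamma\le uM)\le u$ and~$\PP(\Gamma>uM)\le e^{1-u}$, so~$\ln(\Gamma/M)$ is uniformly integrable. As~$M\to\infty$, it converges in law to the logarithm of a standard exponential variable, whose mean is~$-\gamma$. By~\eqref{be},
\begin{equation}\label{ui}
|q_n(\Gamma)-q_n(M)|=O\left((1+|\ln(\Gamma/M)|)/\sqrt n\right).
\end{equation}
Thus~$\tilde q_n(M)\le q_n(M)+O(n^{-1/2})$, and the first claim follows from~\eqref{be}.

Under~\eqref{nonar}, combine~\eqref{linear}, \eqref{geo} and~\eqref{ui}. For bounded~$\ln M-m_n$ they give
\[
\tilde q_n(M)\le\epsilon-\frac{\phi(z)}{\sigma_n}\big(\ln M-m_n-\gamma+o(1)\big),
\]
which proves the second claim.~$\qed$

\medskip
\emph{Proof of Theorem~\ref{res_two}$(b)$}: Let~$M=\tilde M_n(\epsilon)$ and fix an optimal Slepian--Wolf scheme of this size. Define~$s_0$ and~$\xi$ by~\eqref{s0}, and put~$f(y):=f_y(s_0)$. Part~$(a)$ and Theorem~\ref{main_thm}$(b)$ give~$s_0=H_n+O(\sqrt n)$. Hence~$\EE\xi(V)^2=O(1)$ and
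\begin{equation}\label{ef}
\liminf_{n\to\infty}\sqrt n\,\EE f(V)>0.
\end{equation}

\emph{Step 1 (The loss as a sum over missed strings).} Let~$\tau_y(j)$ be the~$j$th largest value of~$p(\cdot\mid y)$ and write~$\tau_y=\tau_y(M)$. The~$M$ most likely strings have total mass~$M\tau_y+\sum_x(p(x\mid y)-\tau_y)_+$. The mass of~$D_y$ is at most~$M\tau_y+\sum_{x\in D_y}(p(x\mid y)-\tau_y)_+$. Subtracting,
\begin{equation}\label{loss}
\tilde q_n(M)-q_n(M)\ge\sum_yp(y)\sum_{x\notin D_y}\big(p(x\mid y)-\tau_y\big)_+.
\end{equation}

We also have, uniformly in typical~$y$ and~$M/2\le j\le M$,
\begin{equation}\label{tau}
j\,\tau_y(j)\le C_1f(y)+o(n^{-1/2}).
\end{equation}
Indeed, with~$s=-\ln\tau_y(j)$ we have~$j\le N_y(s)$, so~\eqref{count} gives~$je^{-s}\le C_1f_y(s)+o(n^{-1/2})$. In particular~$s\ge s_0-C$. If~$s\le s_0+n^{1/4}$, then~$f_y(s)=f(y)+O(n^{-3/4})$. Otherwise~$je^{-s}=o(n^{-1/2})$ directly.

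\emph{Step 2 (Changes of~$y$ that help a string).} Let~$\Delta_i$ be the maximum of
\begin{equation}\label{cross}
\ln\frac{p(x,y')\,p(x',y)}{p(x,y)\,p(x',y')}
\end{equation}
over all~$x,x'$ and all~$y,y'$ that differ at most at position~$i$. Then~$0\le\Delta_i\le C$. For arbitrary~$y,y'$, changing one coordinate at a time shows that~\eqref{cross} is at least~$-\sum_i\Delta_i$. Exponentiating and averaging over~$(x',y')$ with weights~$p(x',y')$ gives
\[
\frac{\PP(U=x)\,p(y)}{p(x,y)}\ge e^{-\sum_i\Delta_i}.
\]
Thus~$\sum_i\Delta_i\ge I(U;V)\ge\delta n$. So for~$n$ large there is a set~$J\subset\{2,\ldots,n-1\}$ of at least~$cn$ indices, at mutual distance at least~$3$, on which~$\Delta_i\ge\delta/2$.

For~$i\in J$, fix~$y,y'$ attaining~$\Delta_i$. Let~$b^{(i)}$ be the pattern of~$y$ on the block~$\{i-1,i,i+1\}$, and let~$b_i'=y_i'$. Whenever a side information string shows~$b^{(i)}$ on this block, replacing its~$i$th symbol by~$b_i'$ multiplies the joint probability by a factor~$R_i$. This factor depends only on the pattern of~$x$ on the block, and
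\[
\min R_i\le e^{-\delta/2}\max R_i.
\]
Let~$a^{(i)}$ be a pattern maximizing~$R_i$. We say that~$i\in J$ is \emph{open} for~$(x,y)$ if~$(x,y)$ equals~$(a^{(i)},b^{(i)})$ on the block.

Let~$B$ be a set of~$k$ open indices for~$(x,y)$, and let~$y^B$ be~$y$ with the replacement made at every~$i\in B$. The blocks are disjoint, so
\[
p(x,y^B)=p(x,y)\prod_{i\in B}\max R_i,\qquad p(y^B)=p(y)\,\EE_y\prod_{i\in B}R_i(U).
\]
Given~$V=y$ and the~$X_j$ outside a block, the pattern minimizing~$R_i$ occurs on that block with probability at least~$\epsilon_1^4$. Put~$\rho:=1-\epsilon_1^4(1-e^{-\delta/2})<1$. Conditioning block by block gives~$\EE_y\prod_{i\in B}R_i(U)\le\rho^k\prod_{i\in B}\max R_i$. Therefore
\begin{equation}\label{lift}
p(x\mid y^B)\ge\rho^{-k}p(x\mid y),\qquad p(y^B)\ge\epsilon_1^{2k}p(y).
\end{equation}

Each~$i\in J$ is open for~$(U,V)$ with probability at least~$\epsilon_1^3$, given everything before its block. Put~$\beta n:=\epsilon_1^3cn/2$, where~$cn$ is the lower bound on~$\#J$ above. Call~$x$ \emph{rich} for~$y$ if~$(x,y)$ has at least~$\beta n$ open indices. By Hoeffding's and Markov's inequalities,
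\begin{equation}\label{rich}
\PP_y(U\text{ is not rich for }y)\le e^{-c_2n}
\end{equation}
outside a set of~$y$ of probability at most~$e^{-c_2n}$.

We now fix the constants
\[
m:=\lceil2/\beta\rceil,\qquad L:=(m+2)/c_1,\qquad k:=\min\{j\ge1:\rho^{-j}\ge4C_1L\},
\]
which depend only on~$\epsilon_1$ and~$\delta$.

\emph{Step 3 (Pairs within a bin).} Call~$y$ \emph{central} if~\eqref{rich} holds, $|w(y)-W_n|\le n^{0.9}$ and~$|\xi(y)|\le K$. When~$|\xi(y)|>K$ we have~$f(y)\le\phi(K)/\sqrt{W_n}$. So by~\eqref{typ} and~\eqref{ef}, we can fix~$K$, depending on~$\epsilon$, such that for~$n$ large,
\begin{equation}\label{central}
\EE\big(f(V);\,V\text{ central}\big)\ge\tfrac12\EE f(V).
\end{equation}

Let~$y$ be central and put~$\nu_y:=f(y)/M$. By~\eqref{lip}, every~$y'$ differing from~$y$ in at most~$k$ places is typical and has~$f(y')=(1+o(1))f(y)$. Hence~\eqref{tau} gives, for~$n$ large,
\begin{equation}\label{tau2}
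\tau_{y'}\le2C_1\nu_y.
\end{equation}

Apply~\eqref{count} with~$s=\ln(L/\nu_y)=s_0+O(1)$. At least~$(m+2-o(1))M$ strings satisfy~$p(x\mid y)\ge\nu_y/L$. By~\eqref{rich}, at most~$e^{s-c_2n}=o(M)$ of them are not rich. So at least~$(m+1)M$ of them are rich, and we call these the \emph{candidates} for~$y$.

Among any~$m$ candidates, two have at least~$n/m^2$ open indices in common. Otherwise the union of their sets of open indices would have size at least~$m\beta n-\binom m2n/m^2>n$. As long as some bin holds~$m$ unpaired candidates, pair two of them that have this property. At most~$(m-1)M$ candidates remain unpaired at the end. We thus obtain at least~$M$ disjoint pairs for each central~$y$.

\emph{Step 4 (Double counting).} Consider all triples consisting of a central~$y$, one of its pairs, and a set~$B$ of~$k$ indices open for both members of the pair. For~$n$ large, each pair admits at least~$\frac12m^{-2k}\binom nk$ sets~$B$.

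The two members lie in the same bin, so one of them, say~$x$, is not in~$D_{y^B}$. By~\eqref{lift} and the choice of~$k$, we have~$p(x\mid y^B)\ge4C_1\nu_y$. Together with~\eqref{tau2}, this shows that the term of~\eqref{loss} indexed by~$(x,y^B)$ is at least
\[
2C_1\epsilon_1^{2k}\,p(y)\,\nu_y.
\]
Each term of~\eqref{loss} arises from at most~$\binom nk$ triples. Indeed, $y^B$ and~$B$ determine~$y$, and then~$x$ determines the pair. Summing over triples and using~\eqref{central}, we get
\begin{equation}\label{gap}
\tilde q_n(M)-q_n(M)\ge C_1\Big(\frac{\epsilon_1}{m}\Big)^{2k}\sum_{y\text{ central}}p(y)f(y)\ge2c_0C_1\,\EE f(V),
\end{equation}
where~$c_0:=\frac14(\epsilon_1/m)^{2k}$.

Finally, let~$M':=\lceil M/(1+c_0)\rceil$. Shrinking an optimal list from~$M$ to~$M'$ strings loses conditional mass at most~$(M-M')\tau_y(M')\le c_0M'\tau_y(M')$. By~\eqref{tau} and~\eqref{typ},
\[
q_n(M')-q_n(M)\le c_0C_1\,\EE f(V)+o(n^{-1/2}).
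\]
Comparing with~\eqref{gap} and using~\eqref{ef}, we find that~$q_n(M')\le\tilde q_n(M)\le\epsilon$ for~$n$ large. Hence~$M_n(\epsilon)\le\lceil\tilde M_n(\epsilon)/(1+c_0)\rceil$. Since~$M_n(\epsilon)\to\infty$, the theorem follows.~$\qed$

\subsection*{Removing Features Before Encoding}
Suppose that the features~$Y_i$ are removed before compression and are supplied again at retrieval. For an i.i.d.\ source with positive probabilities, Theorem~\ref{res_two} gives a dichotomy. If~$X_1$ and~$Y_1$ are independent, the optimal list does not depend on~$y$, and so~$\tilde M_n(\epsilon)=M_n(\epsilon)$. If they are dependent, then for all large~$n$ the removal costs an amount of storage that is bounded and also bounded away from zero.

The second alternative includes uniform bits observed through a binary symmetric channel with crossover probability in~$(0,1/2)$. It persists when the crossover probability drifts arbitrarily within a compact subinterval of~$(0,1/2)$. When~\eqref{nonar} holds, the cost is at most~$\gamma/\ln2+o(1)$ bits for the whole data set, and~$\gamma/\ln2<0.84$.

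\section{Conclusion}\label{sec_conc}
For Markov data with transition probabilities bounded below, we have refined the first order storage threshold to an expansion with error~$O(1)$ in the compressible case, and with error~$o(1)$ when the data is also nonarithmetic. We have also shown that an encoder without the side information incurs a strictly positive, bounded loss whenever the mutual information grows linearly.

Our constant~$c_0$ is small, and the exact loss is not determined here. It would be interesting to know whether the upper bound~$e^\gamma$ is attained for every nonarithmetic source covered by Theorem~\ref{res_two}$(b)$. We have also left open the constant term for arithmetic data and the case of vanishing transition probabilities.

\begin{thebibliography}{99}
\bibitem{cek} S. Chen, M. Effros and V. Kostina, Lossless source coding in the point-to-point, multiple access, and random access scenarios, \emph{IEEE Trans. Inform. Theory} 66 (2020). arXiv:1902.03366.
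\bibitem{dh} D. Dolgopyat and Y. Hafouta, A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains, arXiv:2111.03738.
\bibitem{ds} D. Dolgopyat and O. Sarig, Local limit theorems for inhomogeneous Markov chains, arXiv:2109.05560.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edn., Wiley (1971).
\bibitem{ganesan} G. Ganesan, Probabilistic bounds for data storage with feature selection and undersampling, arXiv preprint (2023).
\bibitem{gk} L. Gavalakis and I. Kontoyiannis, Fundamental limits of lossless data compression with side information, \emph{IEEE Trans. Inform. Theory} 67 (2021). arXiv:1912.05734.
\bibitem{hayashi} M. Hayashi, Semi-finite length analysis for information theoretic tasks, arXiv:1811.00262.
\bibitem{hw} M. Hayashi and S. Watanabe, Finite-length analyses for source and channel coding on Markov chains, arXiv:1309.7528.
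\bibitem{johnson} S. M. Johnson, A new upper bound for error-correcting codes, \emph{IRE Trans. Inform. Theory} 8 (1962), 203--207.
\bibitem{kv} I. Kontoyiannis and S. Verd\'u, Optimal lossless data compression: non-asymptotics and asymptotics, \emph{IEEE Trans. Inform. Theory} 60 (2014), 777--795.
\bibitem{sw} D. Slepian and J. K. Wolf, Noiseless coding of correlated information sources, \emph{IEEE Trans. Inform. Theory} 19 (1973), 471--480.
\bibitem{strassen} V. Strassen, Asymptotische Absch\"atzungen in Shannons Informationstheorie, \emph{Trans. Third Prague Conf. Information Theory} (1962), 689--723.
\bibitem{tk} V. Y. F. Tan and O. Kosut, On the dispersions of three network information theory problems, \emph{IEEE Trans. Inform. Theory} 60 (2014), 881--903.
\bibitem{taricco} G. Taricco, Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint, arXiv:2612.29212.
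\bibitem{vaaler} J. D. Vaaler, Some extremal functions in Fourier analysis, \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.
\end{thebibliography}

\end{document}
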